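# Learning Where to Heat: Size-Free Entropy of Diffusions with k Bounded Sources on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the learning-to-diffuse model of Liu et al., a visual map is the steady temperature produced by a few heat sources on a graph, and the sources are chosen from data. We determine how much data this choice requires. Fix any finite undirected weighted graph and any distribution on its nodes. We prove that the steady states with at most $k$ sources, in arbitrary positions and with arbitrary temperatures in $[-1,1]$, are covered in $L^2$ by $(2/\varepsilon)^{Ck}$ balls of radius $\varepsilon$. The constant $C$ is absolute, so the bound depends on neither the number of nodes nor the conductances. Consequently, when the graph and the node distribution are known and the labels are bounded, the minimax squared error from $m\ge k$ labelled nodes is $\Theta(k\log(em/k)/m)$ on the worst graph. We also give a randomized polynomial-time learner that uses $O(k/\varepsilon^2)$ labels and $O(k/\varepsilon)$ sources, and comes within $\varepsilon$ of the best $k$-source diffusion in absolute loss.

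**Index Terms**—Visual diffusion, boundary condition learning, metric entropy, electrical networks, random spanning trees

## 1 Introduction

A diffusion is specified by a governing equation and a boundary condition. Liu et al. [1] proposed that both should be adapted to visual data. Their framework, learning to diffuse (LTD), selects a few superpixels as heat sources, assigns temperatures to them, and reads a saliency or object map from the steady state. Their analysis concerns the optimization of a selection criterion. It leaves open whether a boundary condition fitted to limited supervision will be accurate on the unlabelled nodes.

On a graph with $n$ nodes, counting source sets and rounding temperatures gives the metric entropy bound $k\log(en/k)+k\log(3/\varepsilon)$. We know of no better earlier bound for general graphs. It grows whenever the image is sampled more finely or another frame is added.

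Three obstacles stand in the way of removing $n$. First, image graphs have long-range edges and conductances of very different sizes, so elliptic regularity is unavailable. Second, the pseudo-dimension can really be as large as $k\log(n/k)$, so Vapnik–Chervonenkis (VC) theory cannot remove it. Third, two strongly connected sources at different temperatures exchange an arbitrarily large flux. Their steady state is a difference of huge potentials, and moving one source to a neighbouring node can change it completely.

We show that $n$ can nevertheless be removed. *Up to a constant factor in worst-case entropy, choosing the positions of $k$ sources costs no more than choosing their $k$ temperatures.* Our contributions, for fixed symmetric conductances and bounded temperatures, are as follows.

1) We prove the entropy bound $O(k\log(2/\varepsilon))$ for every graph and node distribution (Theorem 1). For small $\varepsilon$, this order is attained on every graph by some distribution.
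2) For bounded labels and a known node distribution, we determine the minimax rate of learning the boundary condition on the worst graph, including its logarithmic factor (Theorem 2).
3) In the same setting, we give a polynomial-time learner whose number of labels is independent of $n$ (Theorem 3). It uses $O(k/\varepsilon)$ sources, and we show that some excess over $k$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 A Brief Review of Learning with Graph Diffusions

Harmonic extension from given seeds is a standard method for semi-supervised learning and segmentation [2], [3]. The seeds themselves are optimized in cosegmentation [4], in diffusion-based image compression [5] and in LTD. Balcan and Sharma [6] study the complementary task of learning graph parameters from many problem instances.

In statistics, functions with a sparse Laplacian are the piecewise linear signals of graph trend filtering [7]. Much is known about piecewise *constant* signals on arbitrary graphs, including VC bounds for small cuts [8] and estimation rates [9], [10]. Those results use the fact that few edges carry a jump, or that the total variation is small. A diffusion with one source can vary across every edge. Our bound has the form of Haussler's packing theorem for classes of VC dimension $k$ [11], although the hypothesis of that theorem fails here.

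We borrow three tools. Lemma 1 is the approximately stable committee theorem of Jiang, Munagala and Wang [12], with random walks as voters. Lemma 3 follows from the identity between minors of currents and minors of spanning-tree flows, for which see Kassel and Lévy [13] and the work cited there. The final counting step uses Maurey's sampling method [14]. The normalized hitting probabilities in the proof of Lemma 2 are the classical Martin kernels. To our knowledge, the packing bounds derived from these tools are new.

## 3 Preliminaries

### 3.1 Notations and Definitions

A *network* has a set $V$ of $n$ nodes, an environment node $g$, and symmetric conductances $c(x,y)\ge0$ that make $V\cup\{g\}$ connected. Temperatures vanish at $g$. Let $L$ be the Laplacian with the row and column of $g$ removed. Let $G=L^{-1}$, extended by zero at $g$.

The random walk $X$ moves with probabilities proportional to $c$ and stops at $g$. For $S\subseteq V$, let $\tau_S\in\{0,1,\dots,\infty\}$ be its first time in $S$, and put
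$$H_S(p,x)=\mathbb P_p(\tau_S<\infty,\ X_{\tau_S}=x),\qquad h_x(p)=\mathbb P_p(\tau_x<\infty).$$
Then $H_Ss=\sum_{x\in S}H_S(\cdot,x)s(x)$ is the unique function that equals $s$ on $S$ and is harmonic on $V\setminus S$.

Throughout, $\nu$ is a probability distribution on the nodes, and $\|\cdot\|$ is the norm of $L^2(\nu)$. A family is *$t$-separated* if its pairwise distances are at least $t$. We write $\mathcal N(\mathcal F,\nu,\varepsilon)$ for the least size of an $\varepsilon$-net contained in $\mathcal F$. We always take $0<\varepsilon\le1$. The letter $C$ denotes absolute constants, which may vary.

Let $\rho$ be the effective resistance metric on $V\cup\{g\}$. We use four standard facts [15].

- **Dipoles.** For $a\ne b$, let $\psi_{ab}=(G(\cdot,a)-G(\cdot,b))/\rho(a,b)$. This function is harmonic at every node of $V\cup\{g\}$ other than $a,b$, and $\psi_{ab}(a)-\psi_{ab}(b)=1$. By the maximum principle, $\psi_{ab}(a)\in[0,1]$ and $|\psi_{ab}|\le1$. Also $\psi_{ag}=h_a$.
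- **Reduction.** Taking the Schur complement onto $W\ni g$ gives a network with the same $G$ and $\rho$ on $W$. The conductance $\bar c(x,y)$ between retained nodes does not decrease when $W$ shrinks.
- **Foster's identity.** The sum of $c(x,y)\rho(x,y)$ over all edges is the total number of nodes minus one.
- **Currents.** The flow $I_p(x,y)=c(x,y)(G(p,x)-G(p,y))$ is an acyclic unit flow from $p$ to $g$. Hence $\sum_y|I_p(x,y)|\le2$ for every $x$.

### 3.2 Problem Statement

For $1\le k\le n$, we study the class
$$\mathcal F_k=\{H_Ss:\ S\subseteq V,\ |S|\le k,\ s\in[-1,1]^S\}.\tag{1}$$

To recover LTD, let $c(p,q)$ be its similarity weights and let $c(p,g)=z_g+\lambda$, the sum of its dissipation and fidelity parameters. Equation (10) of [1] then reads $Lf=\lambda u$ outside $S$, where $u$ is the guidance map. Suppose that $u$ and the source temperatures lie in $[0,1]$. Then $0\le\lambda Gu\le1$, and every LTD solution with at most $k$ sources belongs to
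$$\lambda Gu+\mathcal F_k.\tag{2}$$

The learner knows the network and $\nu$, which may for example be uniform on the superpixels. It receives $m$ independent samples $(p_i,y_i)$, with $p_i\sim\nu$ and $y_i\in[-1,1]$. It must predict almost as well as the best member of $\mathcal F_k$.

## 4 The Entropy of Diffusions

This section builds the main theorem in stages, from one source to two and then to $k$. All proofs are in the Appendix.

### 4.1 Shielding Sets

We begin with a small set that the walk tends to reach before any other given node.

**Lemma 1** (after [12]): For every $\nu$ and integer $r\ge1$ there is a nonempty $R\subseteq V$ such that $|R|\le220r$ and $\mathbb P_\nu(\tau_x<\tau_R)\le1/r$ for all $x\in V$. It can be found with probability $1-\delta$ in time polynomial in the input size, $r$ and $\log(1/\delta)$.

We call $R$ an *$r$-shield* for $\nu$. If $f\in\mathcal F_k$ has source set $S$, then $f-H_Rf$ is harmonic outside $S\cup R$, vanishes on $R$ and is bounded by $2$. Therefore
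$$|f-H_Rf|(p)\le2\,\mathbb P_p(\tau_S<\tau_R),\qquad \mathbb E_\nu|f-H_Rf|\le 2k/r.\tag{3}$$
This already removes $n$, but it gives a covering number that is exponential in a power of $1/\varepsilon$. The remaining steps make the dependence polynomial.

### 4.2 One Source

**Lemma 2:** Consider a finite Markov chain that is eventually killed from every state. Let its initial sub-probability law depend on $p\sim\nu$, and let $h_x(p)$ be the probability that it visits $x$. If $0<\eta\le1$, every $\varepsilon\sqrt\eta$-separated family of functions $h_x$ with $\mathbb E_\nu h_x\le\eta$ has at most $200/(\eta\varepsilon^3)$ members.

The reason is that a walk passing through many dissimilar states forgets its starting point, and it has only a bounded amount of information to lose.

### 4.3 Two Sources

When $a$ and $b$ are very close, $\psi_{ab}$ acts as a derivative of hitting probabilities, and Lemma 2 gives no control. We use instead the following bound on how much two currents can turn relative to each other.

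**Lemma 3:** In every network and for all $p,q\in V$,
$$\sum_{\{e,e'\}}\big|I_p(e)I_q(e')-I_p(e')I_q(e)\big|\le3,$$
where the sum is over unordered pairs of distinct edges with a common endpoint.

After thinning a family of dipoles, we can reduce the network so that each dipole becomes an edge carrying substantial current. Lemma 3 then forces two of them to be almost equal if the family is large.

**Proposition 4:** For every network and every $\nu$, an $\varepsilon$-separated family of dipoles has at most $(2/\varepsilon)^C$ members.

### 4.4 Many Sources

For distinct $a,b\in V$, put $\varphi_{ab}=H_{\{a,b\}}(\cdot,a)$. Call the pair *tight* if $h_a(b)h_b(a)\ge1/2$. Let $\mathcal D$ consist of all $h_a$, together with all $\varphi_{ab}$ for tight pairs. We call its members *atoms*.

**Proposition 5:** Suppose that $\mathbb E_\nu h_x\le\eta$ for all $x\in V$, where $0<\eta\le1$. Then an $\varepsilon\sqrt\eta$-separated family of atoms has at most $\eta^{-1}(2/\varepsilon)^C$ members.

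**Lemma 6:** Every $f\in\mathcal F_k$ is a linear combination of at most $4k$ atoms, with coefficients of total absolute value at most $8k$.

We apply these two results with $\eta=1/k$, after grounding a shield. The linear dependence on $\eta^{-1}$ is what avoids a loss of $\log k$.

**Theorem 1:** There is an absolute constant $C$ such that, for every network, $1\le k\le n$ and $0<\varepsilon\le1$,
$$\Big(\frac1{3\varepsilon}\Big)^{k}\ \le\ \sup_\nu\,\mathcal N(\mathcal F_k,\nu,\varepsilon)\ \le\ \Big(\frac2\varepsilon\Big)^{Ck}.$$

**Learned guidance:** Suppose that $u$ also varies, over the $[0,1]$-valued members of a fixed $d$-dimensional linear space. Then $\lambda Gu$ lies in a unit ball of dimension at most $d$. By (2), the resulting LTD solutions have covering number at most $(2/\varepsilon)^{C(k+d)}$.

## 5 Learning the Boundary Condition

### 5.1 The Optimal Regression Rate

Write $f^\circ(p)=\mathbb E[y\mid p]$.

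**Theorem 2:** Let $m\ge k$.

1) For every network and known $\nu$, there is an estimator $\hat f\in\mathcal F_k$ such that, for all label distributions on $[-1,1]$,
$$\mathbb E\|\hat f-f^\circ\|^2\le C\Big(\min_{f\in\mathcal F_k}\|f-f^\circ\|^2+\frac{k\log(em/k)}m\Big).$$
2) There are a network and a distribution $\nu$ on which every estimator has expected squared error at least $k\log(em/k)/(Cm)$ for some label distribution with $f^\circ\in\mathcal F_k$.

The estimator is least squares over a net. We do not claim that it is efficient.

### 5.2 Learning in Polynomial Time

Let $\operatorname{err}(f)=\mathbb E|f(p)-y|$. Algorithm 1 places sources on a fine shield. It then uses coarser shields to constrain their temperatures, so that the larger source set does not overfit.

---
**Algorithm 1** Learning a Boundary Condition

**Input:** the network, $\nu$, $k$, $\varepsilon$ and the samples.

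1. Set $J=\lceil\log_2(4/\varepsilon)\rceil$ and $r_j=k2^j$. Find an $r_J$-shield $R_J$ for $\nu$, and set $A_J=H_{R_J}$.
2. For $j=J,\dots,0$, set $w_j(x)=\mathbb E_\nu A_j(\cdot,x)+1/r_j$ on $R_j$. If $j\ge1$, find an $r_{j-1}$-shield $R_{j-1}$ for the normalization of $w_j$. Set $A_{j-1}=A_jH_{R_{j-1}}$, with the rows of the second factor restricted to $R_j$.
3. Introduce variables $t_j\in[-1,1]^{R_j}$. Put $\Delta_0=t_0$, and put $\Delta_j=t_j-H_{R_{j-1}}t_{j-1}$ on $R_j$ for $j\ge1$.
4. By linear programming, minimize $\sum_i|H_{R_J}t_J(p_i)-y_i|$ subject to $\sum_xw_j(x)|\Delta_j(x)|\le900\cdot2^{-j}$ for all $j$.

**Output:** $\hat f=H_{R_J}t_J$.

---

**Theorem 3:** Let $0<\delta<1$ and $m=\lceil C(k+\log(1/\delta))/\varepsilon^2\rceil$. For rational input, Algorithm 1 runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. Its output has $O(k/\varepsilon)$ sources and, with probability at least $1-\delta$, satisfies
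$$\operatorname{err}(\hat f)\le\min_{f\in\mathcal F_k}\operatorname{err}(f)+\varepsilon .$$

## 6 Examples

### 6.1 Shattering (Sharpness)

A class *shatters* a set of nodes with margin $\gamma$ if, for suitable thresholds, it realizes every pattern of being at least $\gamma$ above or below them.

Suppose that $\mathcal F_k$ shatters $D$ nodes with margin $\gamma\le1$. There are $e^{D/8}$ patterns at pairwise Hamming distance at least $D/4$. Their functions are $\gamma$-separated under the uniform distribution on these nodes. Theorem 1 therefore gives
$$D\le Ck\log(2/\gamma).\tag{4}$$

This order is attained. Take nodes $p_1,\dots,p_d$ and a node $x_A$ for each nonempty $A\subseteq\{1,\dots,d\}$. Join $x_A$ to $p_i$ with conductance $1$ when $i\in A$, and to $g$ with conductance $\Lambda$. As $\Lambda\to\infty$, we have $h_{x_A}(p_i)\to2^{1-d}\mathbf 1_{i\in A}$. On $k$ copies of this network, $\mathcal F_k$ thus shatters $kd$ nodes with margin $2^{-d-1}$ for large $\Lambda$.

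In particular, the pseudo-dimension can be $\Omega(k\log(n/k))$. Raising the source temperatures to $2^d$ makes the margin constant, so the temperature bound in Theorem 1 is necessary.

### 6.2 Nearest Seeds (Comparison)

In one copy of the same graph, delete $g$ and label each node by its nearest seed. Two oppositely labelled seeds $x_A$ and $x_{A^c}$ realize any nonconstant sign pattern on $p_1,\dots,p_d$. So they shatter $\Omega(\log n)$ nodes with margin $1$. By (4), two heat sources shatter only $O(1)$ nodes at any fixed margin.

### 6.3 Exactly k Sources (Computation)

We adapt a vertex cover reduction used for Markov chain choice [16]. Take a cubic graph, join every node to $g$, and give all edges conductance $1$. Let $\nu$ be uniform on $V$ and let $y\equiv1$.

Every non-source has temperature at most $3/4$. A vertex cover of size $k$, held at temperature $1$, gives total temperature $k+\frac34(n-k)$. If the sources miss an edge, its endpoints have temperature at most $11/16$. Hence a learner with at most $k$ sources and accuracy $1/(32n)$ decides vertex cover on cubic graphs. Theorem 3 therefore cannot hold with output in $\mathcal F_k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

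## 7 Conclusions and Future Work

On every undirected network, diffusions with $k$ bounded sources have the entropy of a family with $O(k)$ real parameters. The supervision needed to learn their boundary conditions is therefore bounded independently of the image resolution and of the choice of weights.

Three questions remain. First, our conductances are fixed before the labels are seen, and learning them as well needs further assumptions. Second, our proof of Proposition 4 uses symmetry, and we do not know whether Theorem 1 holds for directed diffusions. Third, we have not optimized the constant in the exponent, whose best value is unknown.

## Appendix: Proofs

We write *poly* for any quantity bounded by $(2/\varepsilon)^C$.

### A. Proof of Lemma 1

We follow the lottery and rounding argument of [12]. A *voter* is the list of nodes of $V$ visited by a walk, in order of first visit. The rank of a set is the position of its first member in the list, or $\infty$ if there is none. A node *beats* a set if it has strictly smaller rank.

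Fix a distribution of voters and an integer $K\ge1$. Let $b_A(x)$ be the probability that $x$ beats $A$. Let $\pi$ be any distribution on $V$. Among $K+1$ independent samples from $\pi$, at most one beats all the others. Hence some nonempty $A$ with $|A|\le K$ has $\sum_x\pi(x)b_A(x)\le1/K$.

Start with unit weights on $V$. In each of $T=\lceil K\ln n\rceil+1$ rounds, choose such a set $A_t$ for the normalized weights, and multiply the weight of $x$ by $1+b_{A_t}(x)$. The total weight ends at most $ne^{T/K}$. Since $2^b\le1+b$ on $[0,1]$, we obtain $\frac1T\sum_tb_{A_t}(x)\le3/K$ for every $x$.

Call $A_t$ *good* for a voter if its rank is at most that of $A_s$ for at least $T/2$ indices $s$. Each voter has at least $T/2$ good indices. So some $A_t$ is good for at least half of the voter mass. If $x$ beats a good set, it beats at least half of the $A_s$. By Markov's inequality, this happens for voter mass at most $6/K$.

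Add this $A_t$ to $R$, delete the voters for whom it is good, and repeat. At stage $j=0,\dots,\lceil\log_2K\rceil-1$, use the size parameter $\lceil K2^{-j/2}\rceil$. The mass present at stage $j$ is at most $2^{-j}$, and the mass left at the end is at most $1/K$. Thus $|R|\le5K$ and
$$b_R(x)\le\frac1K+\sum_{j\ge0}\frac{6\cdot2^{-j/2}}K\le\frac{22}K .$$
Taking $K=44r$ proves existence, with the stronger bound $1/(2r)$.

For the algorithm, apply this construction to $O(r^2(n+\log(1/\delta)))$ sampled voters. By Hoeffding's inequality and a union bound, all empirical values $b_R(x)$ are within $1/(2r)$ of their true values with probability $1-\delta$. A voter is sampled by computing at most $n$ successive hitting distributions on the unvisited nodes. The sets $A_t$ are found by the method of conditional expectations. ∎

### B. Proof of Lemma 2

Put $\mu_x=\mathbb E_\nu h_x$ and $\theta=\varepsilon\sqrt\eta/4$. Group the states of the family by $j=\lfloor\sqrt{\mu_x}/\theta\rfloor\le4/\varepsilon$. Since $\|h_x\|\le\sqrt{\mu_x}$, groups $0$ and $1$ together contain at most one state.

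Let $B$ be a group with $j\ge2$, and put $\alpha=j^2\theta^2$. Then $\alpha\le\mu_x\le9\alpha/4$ on $B$. Define $K_x=h_x/\mu_x$. For distinct $x,y\in B$ with $\mu_x\le\mu_y$,
$$4\theta\le\|h_x-h_y\|\le\mu_x\|K_x-K_y\|+\frac{\mu_y-\mu_x}{\sqrt{\mu_y}}\le\mu_x\|K_x-K_y\|+2\theta .$$
Hence $\|K_x-K_y\|\ge8\theta/(9\alpha)$.

Record the visits of the chain to $B$, deleting consecutive repetitions. This is a Markov chain with a substochastic matrix $Q$ whose diagonal is zero. Let $e_y(p)$ be the probability that its first state is $y$.

By the strong Markov property, its expected number of visits to $y$ is $h_y(p)$ times a constant that is at least $1$. Write this expectation as $n_yK_y(p)$, so that $n_y\ge\alpha$. Conditioning on the preceding state gives
$$n_yK_y=e_y+\sum_xn_xQ(x,y)K_x.\tag{5}$$
Averaging over $p$ gives $\sum_xn_xQ(x,y)=n_y-\mathbb E_\nu e_y\le n_y$. In particular, $\sum_{x,y}n_xQ(x,y)\ge\alpha|B|-1$.

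Now take the inner product of (5) with $K_y$ and sum over $y$. Using also $\sum_yQ(x,y)\le1$ and $K_y\le1/\alpha$, we get
$$\begin{aligned}\frac12\sum_{x,y}n_xQ(x,y)\|K_x-K_y\|^2&\le\sum_yn_y\|K_y\|^2-\sum_{x,y}n_xQ(x,y)\langle K_x,K_y\rangle\\&=\sum_y\langle e_y,K_y\rangle\le\frac1\alpha .\end{aligned}$$
It follows that $|B|\le1/\alpha+81/(32\theta^2)\le48/(\eta\varepsilon^2)$. Summing over the groups proves the lemma. ∎

### C. Proof of Lemma 3

We may assume $p\neq q$. Orient the edges. Let $B$ be the incidence matrix without the row of $g$, and let $\Gamma$ be the diagonal matrix of conductances. Then $L=B\Gamma B^\top$, and $M=\Gamma B^\top L^{-1}$ has entries $M_{ep}=I_p(e)$.

For a spanning tree $T$, let column $p$ of $M_T$ be the unit flow along the tree path from $p$ to $g$. The rows of $M_T$ indexed by $T$ form $B_T^{-1}$, and its other rows vanish. Choose $T$ with probability proportional to the product of its conductances. For any matrix $Z$ of the same shape as $B$, the Cauchy–Binet formula gives
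$$\det(\mathrm{Id}+ZM)=\frac{\det((B+Z)\Gamma B^\top)}{\det L}=\mathbb E\det(\mathrm{Id}+ZM_T).$$
Let $Z$ have only two nonzero entries, $Z_{pe}=s$ and $Z_{qe'}=t$, and compare coefficients of $st$. This shows that $I_p(e)I_q(e')-I_p(e')I_q(e)$ is the expectation of the same expression for the tree flows.

In $T$, the paths joining $p,q,g$ form three legs, possibly empty, that meet at one node. The pair of tree flows equals $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$ on these legs, and it is zero elsewhere. So the tree expression is $\pm1$ for edges on different legs and zero otherwise. At most three such pairs share an endpoint. The triangle inequality finishes the proof. ∎

### D. Proof of Proposition 4

Write the family as $\psi_i=\psi_{a_ib_i}$, with $S_i=\{a_i,b_i\}$ and $\rho_i=\rho(a_i,b_i)$. We repeatedly thin it, each time removing poly members or retaining a 1/poly fraction. It suffices to bound what remains.

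**Step 1: Few dipoles are near a given node.** Call $\psi_{ab}$ *near* $z$ if $\min\{\rho(a,z),\rho(b,z)\}\le24\rho(a,b)$. In that case, with $\psi_{zz}=0$,
$$\psi_{ab}=\frac{\rho(a,z)}{\rho(a,b)}\psi_{az}-\frac{\rho(b,z)}{\rho(a,b)}\psi_{bz},$$
and both ratios lie in $[0,25]$.

Consider the walk on $V\cup\{g\}$ that is killed only at $z$. The function $\psi_{az}$ is its probability of hitting $a$, plus a constant in $[-1,0]$. By Lemma 2 with $\eta=1$, these hitting probabilities have a $t$-net of size at most $200/t^3$. Round the two hitting probabilities, the two constants and the two ratios to accuracy $\varepsilon/1000$. Two members with the same rounded data are at distance less than $\varepsilon$. So at most poly members are near any given $z$.

**Step 2: Choose a reference node.** Let $R$ be a $\lceil128/\varepsilon^2\rceil$-shield. Since $\psi_i\in\mathcal F_2$, (3) gives $\|\psi_i-H_R\psi_i\|\le\varepsilon/4$. Hence
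$$\max_{q\in R}|\psi_i(q)-\psi_j(q)|\ge\varepsilon/2\qquad(i\ne j).$$
All but at most one member therefore have $\max_R|\psi_i|\ge\varepsilon/4$. After thinning, there is $p\in R$ such that $|\psi_i(p)|\ge\varepsilon/4$ for all $i$, and all $\psi_i(p)$ lie in an interval of length $\varepsilon^2/16$.

Put $\alpha_i(q)=\psi_i(q)/\psi_i(p)$. Then
$$\psi_i(q)-\psi_j(q)=\psi_i(p)\big(\alpha_i(q)-\alpha_j(q)\big)+\big(\psi_i(p)-\psi_j(p)\big)\alpha_j(q).$$
The last term has absolute value at most $\varepsilon/4$. Consequently
$$\sum_{q\in R}|\alpha_i(q)-\alpha_j(q)|\ge\varepsilon/4\qquad(i\ne j).\tag{6}$$

**Step 3: Turn the dipoles into edges.** Discard all members near a node of $R^+=R\cup\{g\}$. Then repeatedly keep an unprocessed member with smallest $\rho_i$, and discard the other unprocessed members near $a_i$ or $b_i$. By Step 1, these are permissible thinnings. The $N$ surviving pairs satisfy
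$$\rho(x,y)>24\rho_i\quad\text{for }x\in S_i,\ y\in R^+\cup\bigcup_{j\ne i}S_j.$$
In particular, they are disjoint from each other and from $R^+$.

If $N\le|R^+|$, we are done. Otherwise, reduce the network to $R^+\cup\bigcup_iS_i$, which has at most $3N$ nodes. Put $\ell_i=\bar c(a_i,b_i)\rho_i$. The effective conductance $1/\rho_i$ is at most the total conductance at $a_i$. Therefore
$$1-\ell_i\le\sum_{y\notin S_i}\bar c(a_i,y)\rho_i\le\frac1{24}\sum_y\bar c(a_i,y)\rho(a_i,y).$$
By Foster's identity, the right-hand sides sum to at most $N/4$. So at least half of the pairs have $\ell_i\ge1/2$.

Keep only these pairs and $R^+$, and reduce again. No $\ell_i$ decreases. From now on, $N$ denotes the number of remaining pairs, and currents are taken in this last network.

**Step 4: Count the turns.** For the edge $e_i=(a_i,b_i)$ and $q\in R$, we have $I_q(e_i)=\ell_i\psi_i(q)$. Thus $|I_p(e_i)|\ge\varepsilon/8$ and $I_q(e_i)=\alpha_i(q)I_p(e_i)$.

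By conservation of flow at $a_i$ and $b_i$, the edges leaving $S_i$ have total $|I_p|$ at least $\varepsilon/4$. The edges meeting $R^+$ have total $|I_p|$ at most $2|R^+|$. Call an edge a *link* if it joins two different pairs. Then
$$\sum_{\text{links }e}|I_p(e)|\ge N\varepsilon/8-|R^+|.\tag{7}$$

Write $D_q(e',e)=I_p(e')I_q(e)-I_p(e)I_q(e')$. We have $D_q(e_i,e)=I_p(e_i)\big(I_q(e)-\alpha_i(q)I_p(e)\big)$. So for a link $e$ between $S_i$ and $S_j$,
$$|I_p(e)|\,|\alpha_i(q)-\alpha_j(q)|\le\frac8\varepsilon\big(|D_q(e_i,e)|+|D_q(e_j,e)|\big).$$
Sum over links and over $q\in R$. For each $q$, every pair of adjacent edges occurs at most once on the right. Lemma 3, (6) and (7) yield
$$\frac\varepsilon4\Big(\frac{N\varepsilon}8-|R^+|\Big)\le\frac{24|R|}\varepsilon .$$
Since $|R|=O(\varepsilon^{-2})$, we conclude that $N=O(\varepsilon^{-5})$. ∎

### E. Proof of Proposition 5

For a tight pair, put $t=\psi_{ab}(a)$. Comparing values at $a$ and $b$ shows that
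$$\varphi_{ab}=\frac{\psi_{ab}+(1-t)h_b}{t+(1-t)h_b(a)},$$
and the denominator is at least $1/2$. So every atom is a combination of at most two dipoles, with coefficients in $[0,2]$. Rounding with Proposition 4 gives the following.

$(*)$ Under any node distribution, an $\varepsilon$-separated family of atoms has at most poly members.

Now let $\chi_i=H_{S_i}(\cdot,a_i)$ be an $\varepsilon\sqrt\eta$-separated family. Each $S_i$ is a singleton or a tight pair. For $i\ne j$, draw an arc $i\to j$ if the walk from some node of $S_i$ hits $S_j$ with probability at least $\varepsilon/8$.

Fix $j$ with at least two in-neighbours, and let $W=\bigcup_{i\to j}S_i$. By tightness, the walk from any node of $W$ hits $S_j$ with probability at least $\varepsilon/16$. Since $\mathbb P_\nu(\tau_{S_j}<\infty)\le2\eta$, we have
$$P:=\mathbb P_\nu(\tau_W<\infty)\le32\eta/\varepsilon .$$
Each in-neighbour satisfies $\chi_i=H_W\chi_i$, so separation forces $P>0$. Let $\nu'$ be the law of $X_{\tau_W}$ given $\tau_W<\infty$. For two in-neighbours, Jensen's inequality gives
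$$\varepsilon^2\eta\le\|\chi_i-\chi_{i'}\|^2\le P\,\|\chi_i-\chi_{i'}\|^2_{L^2(\nu')}.$$
They are thus $\sqrt{\varepsilon^3/32}$-separated under $\nu'$. By $(*)$, all in-degrees are at most poly. Hence some subfamily containing a 1/poly fraction of the members has no arcs. Its sets $S_i$ are disjoint.

For this subfamily, record the position of the walk when it first enters $\bigcup_iS_i$. Thereafter, record it whenever it enters a set different from the one last recorded. The records form a killed Markov chain. Let $h'_i(p)$ be the probability that $a_i$ is recorded, so that $\mathbb E_\nu h_i'\le\eta$.

The first visit to $S_i$ is always recorded. A second record in $S_i$ requires a return from another set, which has probability less than $\varepsilon/8$. Therefore
$$0\le h_i'(p)-\chi_i(p)\le\frac\varepsilon8\,\mathbb P_p(\tau_{S_i}<\infty),$$
and $\|h_i'-\chi_i\|\le\varepsilon\sqrt\eta/4$. The functions $h_i'$ are thus $(\varepsilon/2)\sqrt\eta$-separated. By Lemma 2, there are at most $1600/(\eta\varepsilon^3)$ of them. ∎

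### F. Proof of Lemma 6

Let $S$ be the source set of $f$, and reduce the network to $S\cup\{g\}$. We have $f=\sum_{x\in S}q_xG(\cdot,x)$ with $q=Lf$. Reduction preserves $G$, so $q_x=\sum_y\bar c(x,y)(f(x)-f(y))$. Thus
$$f=\sum_{\{x,y\}\subseteq S\cup\{g\}}\bar c(x,y)\rho(x,y)\big(f(x)-f(y)\big)\psi_{xy}.$$
By Foster's identity, the coefficients have total absolute value at most $2k$. These dipoles span a space of dimension at most $k$. Carathéodory's theorem gives a representation with the same bound and at most $k+1\le2k$ dipoles.

It remains to write each dipole using at most two atoms, with total absolute coefficient at most $4$. A dipole with endpoint $g$ is $\pm h_a$. Otherwise $\psi_{ab}=t\varphi_{ab}-(1-t)\varphi_{ba}$, with $t=\psi_{ab}(a)\in[0,1]$. This suffices for tight pairs. For other pairs, substitute
$$\varphi_{ab}=\frac{h_a-h_a(b)h_b}{1-h_a(b)h_b(a)}$$
and the analogous formula for $\varphi_{ba}$. The denominator exceeds $1/2$. ∎

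### G. Proof of Theorem 1

**Lower bound.** Let $\nu$ be uniform on $k$ nodes. On these nodes, $\mathcal F_k$ is the cube $[-1,1]^k$. An $L^2(\nu)$ ball of radius $\varepsilon$ has volume at most $(2\pi e\varepsilon^2)^{k/2}\le(6\varepsilon)^k$, which gives the claim.

**Upper bound.** Let $R$ be a $k$-shield for $\nu$, and merge $R$ into $g$. Norms of functions that vanish on $R$ are unchanged. The new network satisfies the hypothesis of Proposition 5 with $\eta=1/k$. Let $\mathcal D$ be its set of atoms.

For $f\in\mathcal F_k$, put $v=f-H_Rf$. Then $v/2$ belongs to the class (1) of the new network. By Lemma 6, $v$ is a combination of at most $4k$ atoms, with total absolute coefficient at most $16k$.

For $j\ge0$, let $\mathcal D_j$ be a maximal $\varepsilon2^{-j}/\sqrt k$-separated subset of $\mathcal D$. Proposition 5 gives
$$|\mathcal D_j|\le k(2^{j+1}/\varepsilon)^C.$$
As subsets of $L^2(\nu)$, we have $\mathcal D_j=\mathcal D$ for large $j$. For each element of $\mathcal D_{j+1}$, subtract a nearest element of $\mathcal D_j$. Let $E_j$ be the set of these differences, each of which has norm at most $\varepsilon2^{-j}/\sqrt k$.

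Telescoping every atom gives a finite sum
$$v=v_*+\sum_{j\ge0}v_j.$$
Here $v_*$ lies in the span of at most $4k$ elements of $\mathcal D_0$, and $v_j$ lies in the convex hull of $\{0\}\cup\pm16kE_j$.

Put $M_j=\lfloor k2^{-j}\rfloor$. The function $v_j$ is the mean of a random element of $\{0\}\cup\pm16kE_j$, whose norm is at most $16\sqrt k\,\varepsilon2^{-j}$. If $M_j\ge1$, average $M_j$ independent copies. The variance bound shows that some outcome $\tilde v_j$ satisfies
$$\|v_j-\tilde v_j\|\le16\sqrt k\,\varepsilon2^{-j}/\sqrt{M_j}\le23\,\varepsilon2^{-j/2}.$$
If $M_j=0$, the final bound holds with $\tilde v_j=0$. The errors sum to at most $80\varepsilon$.

The logarithm of the number of possible sequences $(\tilde v_j)$ is at most
$$\sum_{j:\,M_j\ge1}\log\binom{2|E_j|+M_j}{M_j}\le\sum_{j\ge0}Ck2^{-j}\Big(j+\log\frac2\varepsilon\Big)\le Ck\log\frac2\varepsilon.$$
The number of choices of at most $4k$ elements of $\mathcal D_0$ is at most $\binom{|\mathcal D_0|+4k}{4k}\le(2/\varepsilon)^{Ck}$. Finally, $H_Rf$ lies in a fixed space of dimension at most $220k$.

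So every $f\in\mathcal F_k$ is within $80\varepsilon$ of one of $(2/\varepsilon)^{Ck}$ affine spaces, each of dimension at most $224k$. Since $\|f\|\le1$, only their points of norm at most $81$ matter. In each space, these points are covered by $(1+162/\varepsilon)^{224k}$ balls of radius $\varepsilon$. This covers $\mathcal F_k$ with radius $81\varepsilon$. Moving the centres into $\mathcal F_k$ at most doubles the radius, and rescaling $\varepsilon$ completes the proof. ∎

### H. Proof of Theorem 2

**Part 1.** Let $F\subseteq\mathcal F_k$ be a $\sqrt{k/m}$-net with $\log|F|\le Ck\log(em/k)$. Let $\hat f$ minimize the empirical squared loss over $F$.

The variable $Z_f=(f(p)-y)^2-(f^\circ(p)-y)^2$ satisfies $|Z_f|\le4$, $\mathbb EZ_f=\|f-f^\circ\|^2$ and $\mathbb EZ_f^2\le16\,\mathbb EZ_f$. Apply Bernstein's inequality and a union bound. With probability at least $1-2e^{-t}$, the empirical mean of every $Z_f$ differs from $\mathbb EZ_f$ by at most $\frac12\mathbb EZ_f+C(\log|F|+t)/m$. On this event,
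$$\|\hat f-f^\circ\|^2\le3\min_{f\in F}\|f-f^\circ\|^2+C(\log|F|+t)/m.$$
Integrating the tail and using the net property proves the claim.

**Part 2.** Let $b$ be the least integer with $b\ge2^{16}$ and $b\log b\ge4m/k$. Take $k$ blocks of $b$ nodes, each node joined only to $g$, and let $\nu$ be uniform on them. For $\omega\in\{1,\dots,b\}^k$, let $f_\omega\in\mathcal F_k$ equal $1/2$ at node $\omega_i$ of each block $i$, and zero elsewhere. Let the labels be $\pm1$, with mean $f_\omega(p)$.

A Hamming ball of radius $k/2$ has at most $2^kb^{k/2}$ words. So there is a code with at least $b^{k/4}$ words and pairwise distance at least $k/2$. Its functions have pairwise squared distance at least $1/(4b)$.

The divergence of each $m$-sample law from the law with unbiased labels is at most $m/(4b)$. By Fano's inequality, every decoder has average error probability at least
$$1-\frac{m/(4b)+\log2}{(k/4)\log b}\ge\frac12.$$
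Decoding an estimator to its nearest codeword shows that its worst-case risk is at least $1/(32b)$. Finally, $b\le C(m/k)/\log(em/k)$. ∎

### I. Proof of Theorem 3

Construct the shields independently of the labelled sample, with total failure probability at most $\delta/2$. Condition on their values and assume success. Each $A_j$ is substochastic, so $w_j$ has mass at most $221$. Also $r_J\le8k/\varepsilon\le m$, which gives the bound on the number of sources. The running time follows from Lemma 1 and linear programming.

**Approximation.** For $f\in\mathcal F_k$, take $t_j=f|_{R_j}$. For $j\ge1$, applying (3) to the normalization of $w_j$ gives
$$\sum_xw_j(x)|\Delta_j(x)|\le221\cdot2k/r_{j-1}\le900\cdot2^{-j}.$$
For $j=0$, the sum is at most $221$. So this choice is feasible. By (3) again, $\operatorname{err}(H_{R_J}f)\le\operatorname{err}(f)+\varepsilon/2$.

**Estimation.** Every feasible output telescopes as $H_{R_J}t_J=\sum_jA_j\Delta_j$, with $|\Delta_j|\le2$. Fix $j$, write $w=w_j$, and take independent uniform signs $\sigma_i$. Put
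$$Z_x=\frac1m\sum_i\sigma_iA_j(p_i,x).$$
We have $0\le A_j\le1$, $\mathbb E_\nu A_j(\cdot,x)\le w(x)$ and $w(x)\ge1/r_j\ge1/m$. Hence
$$\mathbb EZ_x^4\le\frac{w(x)}{m^3}+\frac{3w(x)^2}{m^2}\le\frac{4w(x)^2}{m^2}.$$
By the inequalities of Hölder and Jensen, with suprema over feasible points,
$$\begin{aligned}\mathbb E\sup\Big|\sum_x\Delta_j(x)Z_x\Big|&\le\sup\Big(\sum_xw(x)|\Delta_j(x)|^{4/3}\Big)^{3/4}\Big(\sum_x\frac{\mathbb EZ_x^4}{w(x)^3}\Big)^{1/4}\\&\le C\,2^{-3j/4}\sqrt{r_j/m}=C\,2^{-j/4}\sqrt{k/m}.\end{aligned}$$
Summing over $j$, the feasible outputs have Rademacher complexity at most $C\sqrt{k/m}$.

The loss is bounded and 1-Lipschitz. The standard Rademacher bound [17] therefore shows that, with probability $1-\delta/2$, the empirical minimizer is within $C\sqrt{(k+\log(1/\delta))/m}\le\varepsilon/2$ of the best feasible risk. Combining this with the approximation bound proves the theorem. ∎

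## References

[1] R. Liu, G. Zhong, J. Cao, Z. Lin, S. Shan, and Z. Luo, "Learning to diffuse: A new perspective to design PDEs for visual analysis," *IEEE T. PAMI*, 2016.

[2] X. Zhu, Z. Ghahramani, and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," in *ICML*, 2003.

[3] L. Grady, "Random walks for image segmentation," *IEEE T. PAMI*, 2006.

[4] G. Kim, E. P. Xing, L. Fei-Fei, and T. Kanade, "Distributed cosegmentation via submodular optimization on anisotropic diffusion," in *ICCV*, 2011.

[5] M. Mainberger et al., "Optimising spatial and tonal data for homogeneous diffusion inpainting," in *SSVM*, 2011.

[6] M.-F. Balcan and D. Sharma, "Data driven semi-supervised learning," in *NeurIPS*, 2021. arXiv:2103.10547.

[7] Y.-X. Wang, J. Sharpnack, A. Smola, and R. J. Tibshirani, "Trend filtering on graphs," *JMLR*, 2016. arXiv:1410.7690.

[8] J. Kleinberg, "Detecting a network failure," in *FOCS*, 2000.

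[9] O. H. Madrid Padilla, J. Sharpnack, J. G. Scott, and R. J. Tibshirani, "The DFS fused lasso: Linear-time denoising over general graphs," *JMLR*, 2018.

[10] Z. Fan and L. Guan, "Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs," *Annals of Statistics*, 2018. arXiv:1703.01421.

[11] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combinatorial Theory A*, 1995.

[12] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *STOC*, 2020. arXiv:1910.14008.

[13] A. Kassel and T. Lévy, "On the mean projection theorem for determinantal point processes," arXiv:2203.04628.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

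[16] A. Désir, V. Goyal, D. Segev, and C. Ye, "Constrained assortment optimization under the Markov chain–based choice model," *Management Science*, 2020.

[17] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *JMLR*, 2002.
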